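\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bbe}{{\bm\beta}}
\newcommand{\bze}{{\bm\zeta}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\bPsi}{{\bm\Psi}}
\newcommand{\bOm}{{\bm\Omega}}
\newcommand{\x}{{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\pf}[1]{\noindent{\bf Proof#1.}\ \ }
\newcommand{\qed}{\hfill$\Box$\par\bigskip}

\begin{document}
\title{Nearly Optimal Gaussian Data Augmentation for Log-Concave Likelihoods with Gaussian or Heavier Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
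\maketitle

\begin{abstract}
We consider Gibbs samplers obtained by writing each of $n$ likelihood factors exactly as a location-scale mixture of normal densities in a scalar linear predictor. A positive continuous factor has such a representation if and only if it is bounded below by a Gaussian function. For every factor of this kind that is log-concave and not log-linear, we construct an explicit representation from the Hopf--Lax formula. Its latent variables are computed from one normal and one uniform variate by solving scalar optimization problems. We prove that, for every design and every normal prior, the Dirichlet form of the resulting sampler is at least $1/(2+\log n)$ times that of any other sampler in the class, and that the same holds for entropy. No representation chosen without reference to the prior can improve the order of this Dirichlet form bound for all such likelihoods. The guarantee also holds for normal variance-mean mixtures with log-concave mixing density. In particular, it holds for the Poisson and multinomial samplers of Hamura (2024), relative to Gaussian augmentations that keep the same gamma variables.
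\end{abstract}

\section{Introduction}
In Bayesian regression, a standard way to obtain a Gibbs sampler is to express each likelihood factor as a mixture of normal densities, so that the coefficients are updated by weighted least squares. Well-known examples are the algorithms of Albert and Chib (1993) and Polson, Scott and Windle (2013). Each rests on an integral identity found for one family of models. The main general source of such identities is the theory of scale and variance-mean mixtures (Andrews and Mallows (1974); Barndorff-Nielsen, Kent and S\o rensen (1982); Polson and Scott (2013)), which requires symmetry up to an exponential tilt and complete monotonicity. Otherwise, an approximate augmentation is often used (e.g., Vono, Dobigeon and Chainais (2021)).

Hamura (2024) suggested that the obstacle in Poisson regression is the lightness of the tails. He replaced the exponential link by an asymptotically linear one and derived a sampler from the mixture representation of the Laplace density. This raises three questions. Are the tails the only obstacle? If so, is there a formula that plays the role of the Laplace identity for other likelihoods? Finally, since location-scale representations are far from unique, which one gives the best sampler?

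We note that the search for an efficient augmentation has mostly been carried out within a family indexed by working parameters (van Dyk and Meng (2001); Hobert and Marchev (2008)). Quantitative bounds for particular samplers were obtained by Johndrow, Smith, Pillai and Dunson (2019), Lee and Zhang (2024) and Ascolani and Zanella (2025). In optimization, the corresponding problem of finding the best quadratic bound was studied by de Leeuw and Lange (2009) and Anceschi et al.\ (2024). Geman and Yang (1995) and Polson and Scott (2016) wrote likelihoods as suprema of Gaussian functions, and the latter authors discussed the analogy with mixtures. A Gibbs sampler, however, requires an exact mixture.

In this paper, we answer the first question for all positive continuous likelihoods and the other two for log-concave ones. We show that the largest Gaussian functions lying under a log-concave, non-log-linear likelihood add up to it exactly when suitably weighted, provided that there is at least one such function. With $n$ factors and a normal prior, no other factor-by-factor Gaussian augmentation improves on the resulting Dirichlet form by a factor of more than $2+\log n$. This is so even if the competitor is tailored to the data, the design, the prior and the function to be estimated. No smoothness or asymptotic regime is assumed, and the logarithm cannot be removed by any choice that ignores the prior.

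These are statements about numbers of iterations within one class of algorithms. They do not cover Metropolis--Hastings corrections, parameter expansion, or truncated normal updates of the coefficients, and for some data every member of the class may be slow.

Section \ref{subsec:pre} contains the definitions and the existence criterion. The main results are in Section \ref{sec:lc}, and Section \ref{sec:Po} applies them to count data. The longer proofs are in the Supplementary Materials.

\subsection{Preliminaries}
\label{subsec:pre}
Let $\phi_s$ be the density of ${\rm N}(0,s)$ and write $P_sk=\phi_s*k$. A \emph{representation} of $f\colon\R\to(0,\infty)$ is a measure $\mu$ on $(0,\infty)\times\R$, not necessarily finite, such that
\begin{align}
f(\xi)=\int\phi_s(\xi-z)\,\mu(ds,dz),\qquad\xi\in\R. \label{eq:rep}
\end{align}
The basic example, used by Park and Casella (2008) and Hamura (2024), is
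\begin{align}
e^{-a|\xi|}=\int_0^\infty\phi_s(\xi)\,ae^{-a^2s/2}\,ds,\qquad a>0. \label{eq:Laplace}
\end{align}

\begin{prp}
\label{prp:exist}
A continuous function $f\colon\R\to(0,\infty)$ has a representation if and only if $f(\xi)\ge e^{-C(1+\xi^2)}$ for some $C>0$ and all $\xi\in\R$.
\end{prp}

For $t>0$ and $y\in\R$, define
\begin{align}
u_t(y)=\inf_{\eta\in\R}f(\eta)e^{(\eta-y)^2/(2t)}\quad\text{and}\quad U_t^\mu(y)=\int_{s>t}\phi_{s-t}(y-z)\,\mu(ds,dz). \label{eq:uU}
\end{align}
Thus, $u_t(y)$ is the height of the largest Gaussian function with center $y$ and variance $t$ lying under $f$, whereas $P_tU_t^\mu$ is the part of (\ref{eq:rep}) due to variances larger than $t$. We call a representation $\mu$ \emph{dominant} if $U_t^\mu(y)\ge u_t(y)$ for almost all $(t,y)$. Minimizing a quadratic gives the identity
\begin{align}
\inf_{\eta\in\R}\phi_s(\eta-z)e^{(\eta-y)^2/(2t)}=\sqrt{1-t/s}\,\phi_{s-t}(y-z),\qquad0<t<s. \label{eq:gauss}
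\end{align}

\section{The Log-Concave Case}
\label{sec:lc}
\subsection{The model and posterior sampling}
Let $\X=(\x_1,\dots,\x_n)^\top\in\R^{n\times p}$ and consider a proper posterior density
\begin{align*}
\pi(\bbe)\propto p_0(\bbe)\prod_{i=1}^nf_i(\x_i^\top\bbe),\qquad p_0(\bbe)=\exp(\bm b^\top\bbe-\bbe^\top\bPsi\bbe/2),
\end{align*}
where $\bPsi$ is positive semidefinite and $\bPsi+\X^\top\X$ is positive definite. Responses and offsets are absorbed into the $f_i$. An \emph{augmentation} is a tuple $\bmu=(\mu_1,\dots,\mu_n)$ of representations of $f_1,\dots,f_n$. It determines a joint distribution of $\bbe$ and $\bze=(s_i,z_i)_{i=1}^n$ proportional to
\begin{align}
p_0(\bbe)\,d\bbe\prod_{i=1}^n\phi_{s_i}(\x_i^\top\bbe-z_i)\,\mu_i(ds_i,dz_i). \label{eq:joint}
\end{align}
The associated Gibbs sampler draws the conditionally independent pairs $(s_i,z_i)$ given $\bbe$ and then draws
\begin{align}
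\bbe\sim{\rm N}_p\Big(\bOm^{-1}\Big(\bm b+\sum_{i=1}^n{z_i\x_i\over s_i}\Big),\bOm^{-1}\Big),\qquad\bOm=\bPsi+\sum_{i=1}^n{\x_i\x_i^\top\over s_i}. \label{eq:beta}
\end{align}

Our construction applies to any factor satisfying the following condition.
\begin{itemize}
\item[(A)] $f=e^{-\ell}$, where $\ell\colon\R\to\R$ is convex and not affine, and $\ell(\xi)\le C(1+\xi^2)$ for some $C>0$.
\end{itemize}
The growth bound is necessary by Proposition \ref{prp:exist}, and a factor with affine $\ell$ can be absorbed into $p_0$. Define $\tau\in(0,\infty]$ by $1/\tau=\limsup_{|\xi|\to\infty}2\ell(\xi)/\xi^2$. We have $u_s=e^{-V_s}$, where
\begin{align}
V_s(z)=\sup_{h\in\R}\Big\{\ell(z+h)-{h^2\over2s}\Big\} \label{eq:HL}
\end{align}
is finite for $s<\tau$ and infinite for $s>\tau$. This is the Hopf--Lax formula; see Bobkov, Gentil and Ledoux (2001) for its use in functional inequalities. Since $V_s$ is a supremum of convex functions, its second derivative $V_s''(dz)$ is a nonnegative measure for $s<\tau$.

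\begin{thm}
\label{thm:rep}
Suppose that $f$ satisfies {\rm (A)}. Then, for all $\xi\in\R$,
\begin{align}
f(\xi)={1\over2}\int_0^\tau\!\!\int_\R\phi_s(\xi-z)e^{-V_s(z)}V_s''(dz)\,ds+\int_\R\phi_\tau(\xi-z)e^{-V_\tau(z)}\,dz, \label{eq:main}
\end{align}
where the last term is omitted if $\tau=\infty$. The representation $\mu^*$ defined by (\ref{eq:main}) satisfies $U_t^{\mu^*}=u_t$ for all $t\ne\tau$. In particular, it is dominant.
\end{thm}

If $\ell(\xi)=a|\xi|$, then $V_s(z)=a|z|+a^2s/2$ and (\ref{eq:main}) is exactly (\ref{eq:Laplace}). In general, the latent variables can be generated without computing $V_s''$ and without rejection.

\begin{algo}
\label{algo}
One iteration consists of the following steps.
\begin{itemize}
\item For each $i=1,\dots,n$, put $\ell=-\log f_i$ and $\xi=\x_i^\top\bbe$.
\begin{itemize}
\item Sample $\ep\sim{\rm N}(0,1)$ and $\omega\sim{\rm U}(0,1)$, and let $\iota$ be the sign of $\ep$.
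\item Define
\begin{align}
M_\pm(s)=\inf_{r>0}\Big\{{r\over2}+{\ep^2/2+\ell(\xi)-\ell(\xi\pm\sqrt s\,r)\over r}\Big\}, \label{eq:M}
\end{align}
and, for $s<\tau$, let $r(s)$ be the largest minimizer for the sign $\iota$.
\item Set $s_i=\sup\{s\in(0,\tau)\mid M_+(s)+M_-(s)>0,\ \omega r(s)<|\ep|\}$ and $z_i=\xi+\iota\sqrt{s_i}\,M_\iota(s_i)$.
\end{itemize}
\item Sample $\bbe$ from (\ref{eq:beta}).
\end{itemize}
\end{algo}

\begin{thm}
\label{thm:algo}
Suppose that every $f_i$ satisfies {\rm (A)}. Then Algorithm \ref{algo} is the Gibbs sampler associated with $\bmu^*=(\mu_1^*,\dots,\mu_n^*)$.
\end{thm}

Geometrically, we take a narrow Gaussian function through the point $(\xi,f(\xi)e^{-\ep^2/2})$ that touches $f$ from below on the side $\iota$. We widen it until it touches on the other side too, or until the contact point is $|\ep|/\omega$ standard deviations from $\xi$, or until its variance reaches $\tau$. The set defining $s_i$ is an interval, so bisection applies. The scalar problem (\ref{eq:M}) need not be convex, and Theorem \ref{thm:algo} presumes that these scalar problems are solved exactly. For $\ell(\xi)=|\xi|$ they have closed-form solutions, and the step becomes the inverse Gaussian generator of Michael, Schucany and Haas (1976).

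\subsection{Near optimality}
\label{subsec:opt}
Let $\Phi(t)=t^2$ or $\Phi(t)=t\log t$. Let $g$ be a function of $\bbe$ with $\Phi(g)\in L^1(\pi)$, nonnegative in the second case. Under (\ref{eq:joint}), put
\begin{align*}
H(g\mid\bze)=E[\Phi(g)\mid\bze]-\Phi(E[g\mid\bze]),\qquad\cE_\bmu(g)=E[H(g\mid\bze)],
\end{align*}
and let $H(g)$ be the unconditional version.

For $\Phi(t)=t^2$, $\cE_\bmu$ is the Dirichlet form of the $\bbe$-chain, whose transition operator is self-adjoint and positive (Liu, Wong and Kong (1994)). Its spectral gap is $\gap(\bmu)=\inf_g\cE_\bmu(g)/H(g)$. For $\Phi(t)=t\log t$, denote the same infimum by $\alpha(\bmu)$. Each iteration multiplies the Kullback--Leibler divergence from $\pi$ by at most $1-\alpha(\bmu)$.

Let $B_1,\dots,B_n$ be independent ${\rm Beta}(1,1/2)$ variables and let
\begin{align*}
c_n=E\Big[{n\over1/B_1+\dots+1/B_n}\Big].
\end{align*}
The following is our main result.

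\begin{thm}
\label{thm:opt}
Let $\bmu^\circ$ be an augmentation whose components are dominant; for example, $\bmu^\circ=\bmu^*$ when every $f_i$ satisfies {\rm (A)}. Then, for every augmentation $\bmu$, every $g$, and both choices of $\Phi$,
\begin{align}
\cE_{\bmu^\circ}(g)\ge c_n\,\cE_\bmu(g)\ge{\cE_\bmu(g)\over2+\log n}. \label{eq:opt}
\end{align}
Consequently, $\gap(\bmu^\circ)\ge c_n\gap(\bmu)$ and $\alpha(\bmu^\circ)\ge c_n\alpha(\bmu)$. The asymptotic variances of ergodic averages of $g\in L^2(\pi)$ satisfy
\begin{align*}
\sigma_{\bmu^\circ}^2(g)+\Var_\pi(g)\le c_n^{-1}\{\sigma_\bmu^2(g)+\Var_\pi(g)\}.
\end{align*}
\end{thm}

The proof starts from the observation that $\sqrt{1-t/s}$ in (\ref{eq:gauss}) equals $P(sB_1>t)$. If each component of a competitor, with variance $s$, is split into components with variance $sB_1$, the function $U_t$ of the new representation lies below $u_t$. This ordering implies an ordering of the samplers (Lemma \ref{lem:compare}), and the splitting costs at most the factor $c_n$ (Lemmas \ref{lem:gauss} and \ref{lem:beta}).

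The hyperparameters need not be fixed. Suppose that $p_0$, the $f_i$ and their representations depend measurably on a further variable $\theta$, and that each iteration begins by drawing $\theta$ given $\bbe$, with $\bze$ integrated out. Then $E[H(g\mid\theta,\bze)]$ is the posterior average of its values for fixed $\theta$, so Theorem \ref{thm:opt} continues to hold. This covers random effects with unknown covariance and shrinkage priors that are mixtures of normals, when they are updated in this way.

The constant $c_n$ is exact for $\bmu^*$: equality holds in the first inequality of (\ref{eq:opt}) for $p=1$, $x_i=1$, $\bPsi=0$, $f_i=\phi_1$, $g(\beta)=\beta$, $\Phi(t)=t^2$ and point masses $\mu_i$. The next result shows that the logarithm is not a defect of our construction.

\begin{thm}
\label{thm:lower}
There exist $C>0$ and a function $\ell$, with Lipschitz derivative and $1/2\le\ell''\le3/2$ almost everywhere, such that the following holds. Let $n\ge2$, $p=1$, $x_i=1$ and $f_i=e^{-\ell}$ for all $i$. Then, for every augmentation $\bmu$, there are a proper normal prior and an augmentation $\bmu'$ for which
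\begin{align*}
\cE_\bmu(g)\le{C\over\log n}\,\cE_{\bmu'}(g),\qquad\text{where }g(\beta)=\beta\text{ and }\Phi(t)=t^2.
\end{align*}
\end{thm}

Theorem \ref{thm:opt} can also be applied to existing samplers, by means of the following criterion.

\begin{thm}
\label{thm:scale}
Suppose that $f(\xi)=e^{\kappa\xi}\int_0^\infty\phi_s(\xi)m(s)\,ds\in(0,\infty)$ for all $\xi$, where $\kappa\in\R$ and $m$ is log-concave. Then the corresponding representation, for which $z=\kappa s$, is dominant.
\end{thm}

For example, for $b>0$, the function $\cosh^{-b}(\xi/2)$ is proportional to a scale mixture whose variance is an infinite sum of independent exponential variables (Barndorff-Nielsen, Kent and S\o rensen (1982)). Convolutions and weak limits preserve log-concavity, so the P\'olya-Gamma representations of binomial and negative binomial likelihoods satisfy the criterion.

\subsection{Geometric ergodicity}
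Theorem \ref{thm:opt} is a relative statement. Under a curvature bound, we also have an absolute one. Apart from the logarithm, it depends on the design and the prior in the same way as the probit bound of Ascolani and Zanella (2025).

\begin{thm}
\label{thm:gap}
Suppose that $\bPsi$ is positive definite, that every $f_i=e^{-\ell_i}$ satisfies {\rm (A)}, and that $\ell_i'$ is $L_i$-Lipschitz. Let $\rho$ be the largest eigenvalue of $\bPsi^{-1}\sum_{i=1}^nL_i\x_i\x_i^\top$. Then
\begin{align*}
\gap(\bmu^*)\ge{1\over2\{1+(2+\log n)\rho\}}.
\end{align*}
\end{thm}

\section{The Poisson and Multinomial Cases}
\label{sec:Po}
Suppose that $y_i\sim{\rm Po}(n_i\lambda(\x_i^\top\bbe))$ for known $n_i>0$ and a continuous link $\lambda\colon\R\to(0,\infty)$. Then $f_i=\lambda^{y_i}e^{-n_i\lambda}$ up to a constant.

\begin{cor}
\label{cor:link}
The factor $f_i$ has a representation for every $y_i\in\{0,1,\dots\}$ if and only if
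\begin{align*}
e^{-C(1+\xi^2)}\le\lambda(\xi)\le C(1+\xi^2),\qquad\xi\in\R,
\end{align*}
for some $C>0$. If, in addition, $\lambda$ is nonconstant, convex and log-concave, then Algorithm \ref{algo} applies and satisfies (\ref{eq:opt}).
\end{cor}

\pf{}Proposition \ref{prp:exist} with $y_i=0$ gives the upper bound and with $y_i=1$ the lower bound. The converse follows from the same proposition. Under the additional conditions, $n_i\lambda-y_i\log\lambda$ is convex and not affine, so (A) holds.\qed

This confirms Hamura's suggestion about the exponential link and locates the boundary at quadratic growth. Convex, log-concave links were considered by Paninski (2004). An asymptotically linear example is $\lambda(\xi)=\log(1+e^\xi)=\int_0^\infty(1+e^{t-\xi})^{-1}dt$. The integrand is jointly log-concave, and it becomes log-convex in $\xi$ when multiplied by $e^{\xi^2/8}$. Hence $-1/4\le(\log\lambda)''\le0$, and Theorem \ref{thm:gap} holds with $L_i=(n_i+y_i)/4$. Zero counts and $p>n$ are allowed.

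The link of Hamura (2024) is $\lambda(\xi)=(\xi+\sqrt{\xi^2+4})/2$. Here $(-\log f_i)''=(2n_i+y_i\xi)/(\xi^2+4)^{3/2}$, so $f_i$ is not log-concave when $y_i\ge1$. His Poisson and multinomial samplers (his Algorithms 2.1 and 3.1) first draw gamma variables. Given these, the likelihood is a product of $N$ factors of the form
\begin{align}
\exp(\kappa\xi-a\sqrt{\xi^2+4}),\qquad a>0. \label{eq:hyp}
\end{align}
Here $N=n$ in the Poisson case, and $N=\sum_ip_i$ in the multinomial case with $p_i+1$ categories for observation $i$. Each factor is then represented by means of an inverse Gaussian variable.

\begin{cor}
\label{cor:Hamura}
In either of these samplers, replace the inverse Gaussian step by arbitrary representations of the factors (\ref{eq:hyp}), which may depend on the gamma variables. Then the Dirichlet form, the spectral gap and their entropy counterparts increase by a factor of at most $2+\log N$.
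\end{cor}

\pf{}By (\ref{eq:Laplace}) at the point $\sqrt{\xi^2+4}$, the inverse Gaussian step has mixing density $m(s)=a\exp(-2/s-a^2s/2)$, which is log-concave. Apply Theorems \ref{thm:scale} and \ref{thm:opt}, with the gamma variables as $\theta$.\qed

Thus, within this class of samplers, a larger gain for these models requires a change in the gamma step. We do not claim that the gamma step itself is nearly optimal.

\begin{thebibliography}{99}
\bibitem{AC} Albert, J.H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. {\it J. Amer. Statist. Assoc.}, {\bf 88}, 669--679.
\bibitem{An} Anceschi, N., Castiglione, C., Rigon, T., Zanella, G. and Durante, D. (2024). Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.
\bibitem{AM} Andrews, D.F. and Mallows, C.L. (1974). Scale mixtures of normal distributions. {\it J. R. Stat. Soc. B}, {\bf 36}, 99--102.
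\bibitem{AZ} Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\bibitem{BKS} Barndorff-Nielsen, O., Kent, J. and S\o rensen, M. (1982). Normal variance-mean mixtures and $z$ distributions. {\it Int. Stat. Rev.}, {\bf 50}, 145--159.
\bibitem{BGL} Bobkov, S.G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton--Jacobi equations. {\it J. Math. Pures Appl.}, {\bf 80}, 669--696.
\bibitem{BL} Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.}, {\bf 22}, 366--389.
\bibitem{CC} Carlen, E.A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. {\it Geom. Funct. Anal.}, {\bf 19}, 373--405.
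\bibitem{dL} de Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one dimension. {\it Comput. Statist. Data Anal.}, {\bf 53}, 2471--2484.
\bibitem{GY} Geman, D. and Yang, C. (1995). Nonlinear image recovery with half-quadratic regularization. {\it IEEE Trans. Image Process.}, {\bf 4}, 932--946.
\bibitem{H} Hamura, Y. (2024). An approximate identity link function for Bayesian generalized linear models. arXiv:2410.10618.
\bibitem{HM} Hobert, J.P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. {\it Ann. Statist.}, {\bf 36}, 532--554.
\bibitem{J} Johndrow, J.E., Smith, A., Pillai, N. and Dunson, D.B. (2019). MCMC for imbalanced categorical data. {\it J. Amer. Statist. Assoc.}, {\bf 114}, 1394--1403.
\bibitem{KN} Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. {\it Pacific J. Math.}, {\bf 13}, 1251--1279.
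\bibitem{LZ} Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\bibitem{LWK} Liu, J.S., Wong, W.H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. {\it Biometrika}, {\bf 81}, 27--40.
\bibitem{MSH} Michael, J.R., Schucany, W.R. and Haas, R.W. (1976). Generating random variates using transformations with multiple roots. {\it Amer. Statist.}, {\bf 30}, 88--90.
\bibitem{Pa} Paninski, L. (2004). Maximum likelihood estimation of cascade point-process neural encoding models. {\it Network}, {\bf 15}, 243--262.
\bibitem{PC} Park, T. and Casella, G. (2008). The Bayesian lasso. {\it J. Amer. Statist. Assoc.}, {\bf 103}, 681--686.
\bibitem{PS1} Polson, N.G. and Scott, J.G. (2013). Data augmentation for non-Gaussian regression models using variance-mean mixtures. {\it Biometrika}, {\bf 100}, 459--471.
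\bibitem{PS2} Polson, N.G. and Scott, J.G. (2016). Mixtures, envelopes and hierarchical duality. {\it J. R. Stat. Soc. B}, {\bf 78}, 701--727.
\bibitem{PSW} Polson, N.G., Scott, J.G. and Windle, J. (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. {\it J. Amer. Statist. Assoc.}, {\bf 108}, 1339--1349.
\bibitem{R} Rost, H. (1971). The stopping distributions of a Markov process. {\it Invent. Math.}, {\bf 14}, 1--16.
\bibitem{vM} van Dyk, D.A. and Meng, X.-L. (2001). The art of data augmentation. {\it J. Comput. Graph. Statist.}, {\bf 10}, 1--50.
\bibitem{V} Vono, M., Dobigeon, N. and Chainais, P. (2021). Asymptotically exact data augmentation: models, properties, and algorithms. {\it J. Comput. Graph. Statist.}, {\bf 30}, 335--348.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Materials}
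\end{center}

\section{Lemmas}
This section prepares the proof of Theorem \ref{thm:opt}. Throughout, $g$ is measurable and takes values in a compact interval $I\subset(0,\infty)$.

The function $U^\mu$ is the potential of $\mu$ for space-time Brownian motion. Comparing measures through their potentials is a classical idea (Rost (1971)). We prove the form that we need directly.

\begin{lem}
\label{lem:compare}
Let $\bmu$ and $\tilde\bmu$ be augmentations such that $U^{\mu_i}\ge U^{\tilde\mu_i}$ almost everywhere for every $i$. Then $\cE_\bmu(g)\ge\cE_{\tilde\bmu}(g)$.
\end{lem}

\pf{}Let $D(a,c)=\Phi(a)-\Phi(c)-\Phi'(c)(a-c)\ge0$. The expectation of $D(g,c)$ is smallest when $c$ is the mean of $g$. Hence $\cE_\bmu(g)$ equals $\int\Xi\,d\mu_1\cdots d\mu_n$ divided by the normalizing constant of $\pi$, where
\begin{align*}
\Xi(\bze)=\min_{c\in I}\int D(g(\bbe),c)\,p_0(\bbe)\prod_{i=1}^n\phi_{s_i}(\x_i^\top\bbe-z_i)\,d\bbe.
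\end{align*}
This function is finite, nonnegative and continuous, and it does not depend on the augmentation. By Tonelli's theorem, it suffices to change one $\mu_i$ at a time. Fix the other coordinates and write $\Xi_s(z)$ for $\Xi$ as a function of $(s_i,z_i)=(s,z)$. Put $\Xi_s=0$ for $s\le0$.

A minimum of integrals is at least the integral of the minimum, so $\Xi_{s+t}\ge P_t\Xi_s$. Thus $k_t^\delta=(\Xi_t-P_\delta\Xi_{t-\delta})/\delta\ge0$ for $\delta>0$. By telescoping,
\begin{align*}
\Xi_s^\delta:=\int_0^sP_{s-t}k_t^\delta\,dt={1\over\delta}\int_{s-\delta}^sP_{s-t}\Xi_t\,dt\le\Xi_s.
\end{align*}
Continuity and Fatou's lemma give $\Xi^\delta\to\Xi$ pointwise as $\delta\to0$. By Tonelli's theorem,
\begin{align*}
\int\Xi^\delta d\tilde\mu_i=\iint k_t^\delta U_t^{\tilde\mu_i}\,dy\,dt\le\iint k_t^\delta U_t^{\mu_i}\,dy\,dt=\int\Xi^\delta d\mu_i\le\int\Xi\,d\mu_i.
\end{align*}
Another application of Fatou's lemma finishes the proof.\qed

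The next lemma is a Gaussian inequality of Brascamp--Lieb type, proved by the usual semigroup argument (cf.\ Carlen and Cordero-Erausquin (2009)). Let $\bm Y\sim{\rm N}_p(\bm0,\bm I)$. For a symmetric matrix $\bm O\le\bm R\le\bm I$, put $\Gamma_{\bm R}g(\bm y)=E[g(\bm R^{1/2}\bm y+(\bm I-\bm R)^{1/2}\bm Y)]$.

\begin{lem}
\label{lem:gauss}
Let $\bm R$ be random with $E[\bm R]\le(1-c)\bm I$, and compute $H$ under ${\rm N}_p(\bm0,\bm I)$. Then $E[H(\Gamma_{\bm R}g)]\le(1-c)H(g)$.
\end{lem}

\pf{}Let $g_t=\Gamma_{e^{-2t}\bm I}g$ be the Ornstein--Uhlenbeck evolution of $g$. Differentiating $E[\Phi(g_t(\bm Y))]$ and integrating by parts, we obtain
\begin{align*}
H(g)=\int_0^\infty E[\Phi''(g_t)\|\nabla g_t\|^2]\,dt.
\end{align*}
For fixed $\bm R$, we have $(\Gamma_{\bm R}g)_t=\Gamma_{\bm R}g_t$ and $\nabla\Gamma_{\bm R}g_t=\Gamma_{\bm R}(\bm R^{1/2}\nabla g_t)$. The function $(a,\bm v)\mapsto\Phi''(a)\|\bm v\|^2$ is convex, and $\Gamma_{\bm R}$ preserves ${\rm N}_p(\bm0,\bm I)$. By Jensen's inequality,
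\begin{align*}
H(\Gamma_{\bm R}g)\le\int_0^\infty E[\Phi''(g_t)\nabla g_t^\top\bm R\nabla g_t]\,dt.
\end{align*}
It remains to average over $\bm R$.\qed

\begin{lem}
\label{lem:beta}
Let $\bm A_1,\dots,\bm A_n$ be positive semidefinite, with $\bOm=\bPsi+\sum_i\bm A_i$ positive definite, and let $\bOm_B=\bPsi+\sum_i\bm A_i/B_i$. Then $E[\bOm_B^{-1}]\ge c_n\bOm^{-1}$. Moreover, $c_n\ge1/(2+\log n)$.
\end{lem}

\pf{}Let $W=n^{-1}\sum_i1/B_i\ge1$. The average of $\bOm_B$ over all permutations of $B_1,\dots,B_n$ is $\bPsi+W\sum_i\bm A_i\le W\bOm$. The $B_i$ are exchangeable and matrix inversion is convex and decreasing, so $E[\bOm_B^{-1}]\ge E[1/W]\bOm^{-1}=c_n\bOm^{-1}$.

Write $B_i=1-\omega_i^2$ with $\omega_i$ uniform on $(0,1)$, and let $q=\{1-1/(2n)\}^{1/2}$. The event $A=\{\max_i\omega_i\le q\}$ has probability $q^n\ge2^{-1/2}$, and
\begin{align*}
E[W\mid A]=\sum_{k=0}^\infty{q^{2k}\over2k+1}\le1+{1\over2}\log(2n).
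\end{align*}
Jensen's inequality gives $c_n\ge\sqrt2/\{2+\log(2n)\}\ge1/(2+\log n)$.\qed

\section{Proofs of Proposition \ref{prp:exist} and Theorems \ref{thm:rep} and \ref{thm:algo}}

\pf{ of Proposition \ref{prp:exist}}A representation gives positive mass to some compact subset of $(0,\infty)\times\R$, and this implies the lower bound.

Conversely, assume the lower bound, fix $j\in\mathbb N$, and let $k_s=P_s(f1_{[-j-1,j+1]})/2$. As $s\to0$, we have $k_s\to f/2$ uniformly on $[-j,j]$. On $[-j-2,j+2]$, we have $k_s\le P_s(f1_{[-j-3,j+3]})/2$, and the right side converges uniformly to $f/2$. For $|\xi|>j+2$, $k_s(\xi)$ is at most a constant times $\phi_s(\xi/(j+2))$. Therefore, for small $s$,
\begin{align*}
k_s\le2f/3\ \text{ on }\R\qquad\text{and}\qquad k_s\ge f/3\ \text{ on }[-j,j].
\end{align*}
The remainder $f-k_s\ge f/3$ is continuous and again has a Gaussian lower bound. Repeat this step with $j=1,2,\dots$. The remainders tend to zero pointwise, so $f$ is a countable sum of normal mixtures.\qed

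\pf{ of Theorem \ref{thm:rep}}For $(s,z)$ in a compact subset of $(0,\tau)\times\R$, the supremum in (\ref{eq:HL}) is attained in a fixed bounded set. Hence $V$ is locally Lipschitz. Write $V_s(z)=\max_\eta\{\ell(\eta)-(\eta-z)^2/(2s)\}$. At a point of differentiability, any maximizer $\eta$ satisfies $V_s'(z)=(\eta-z)/s$ and $\partial_sV_s(z)=(\eta-z)^2/(2s^2)$. Thus
\begin{align}
\partial_sV_s=(V_s')^2/2\quad\text{almost everywhere.} \label{eq:HJ}
\end{align}
Since $u_s''=u_s(V_s')^2-u_sV_s''$ in the sense of distributions, it follows that
\begin{align}
\partial_su_s+u_s''/2=-u_sV_s''/2. \label{eq:heat}
\end{align}

Let $0\le t<s_1<s_2<\tau$ and $y\in\R$. Integrate (\ref{eq:heat}) over $(s_1,s_2)\times\R$ against $\phi_{s-t}(y-z)\chi(z/R)$, where $\chi$ is a smooth compactly supported function such that $\chi(z/R)\uparrow1$ as $R\to\infty$. Convexity of $\ell$ gives $u_s(z)\le f(z)\le e^{C'(1+|z|)}$, so the terms involving derivatives of $\chi$ vanish in the limit. Since $\phi$ solves the heat equation, monotone convergence yields
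\begin{align}
P_{s_1-t}u_{s_1}(y)-P_{s_2-t}u_{s_2}(y)={1\over2}\int_{s_1}^{s_2}\!\!\int_\R\phi_{s-t}(y-z)u_s(z)V_s''(dz)\,ds. \label{eq:green}
\end{align}

Put $u_0=f$. As $s\downarrow0$, $V_s\to\ell$ locally uniformly. By dominated convergence, the first term of (\ref{eq:green}) tends to $u_t(y)$ as $s_1\downarrow t$.

If $\tau<\infty$, then $V_s\uparrow V_\tau$ as $s\uparrow\tau$, by interchanging two suprema. The second term then tends to $P_{\tau-t}u_\tau(y)$.

If $\tau=\infty$, choose affine minorants $a_j+b_j\xi$, $j=1,2$, of $\ell$ with $b_1\ne b_2$. Then $V_s(z)\ge a_j+b_jz+sb_j^2/2$. Averaging these two bounds gives $P_{s-t}u_s(y)\le C_ye^{-s(b_1-b_2)^2/8}$, so the second term tends to zero.

We have shown that $u_t=U_t^{\mu^*}$ for $0\le t<\tau$, and the case $t=0$ is (\ref{eq:main}). For $t>\tau$, both sides vanish.\qed

\pf{ of Theorem \ref{thm:algo}}Fix $i$ and $\xi$. Write $S$ for $s_i$, with $\sup\emptyset=0$, and let $z(s)=\xi+\iota\sqrt s\,M_\iota(s)$. Put
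\begin{align*}
R_s(z)={(z-\xi)^2\over2s}+V_s(z)-\ell(\xi),\qquad p_s(z)={\phi_s(\xi-z)u_s(z)\over f(\xi)}={e^{-R_s(z)}\over\sqrt{2\pi s}}.
\end{align*}
By (\ref{eq:main}), we must show that $(S,z(S))$ has distribution $p_s(z)V_s''(dz)\,ds/2$ on $\{0<S<\tau\}$. We must also show that $z(\tau)$ has subdensity $p_\tau$ on $\{S=\tau\}$ when $\tau<\infty$, and that no other case occurs.

\emph{Monotonicity.} Let $b$ be a subgradient of $\ell$ at $\xi$. The function $\ell(\xi+h)-\ell(\xi)-bh$ is nondecreasing in $|h|$ on each side of zero. Hence $M_\pm(s)\pm b\sqrt s$ is nonincreasing and left-continuous, and $M_++M_-$ is nonincreasing.

For $0\le s_1<s_2$, the objective in (\ref{eq:M}) at $s_1$ minus that at $s_2$ equals $\int_{\sqrt{s_1}}^{\sqrt{s_2}}\iota\ell'(\xi+\iota\sigma r)\,d\sigma$, which is nondecreasing in $r$. It follows that $r(s)$ is nondecreasing and that $r(s)\ge r(0)=|\ep|$. Let $A_s$ be the event that $s$ belongs to the set defining $S$. Then $\{S>s\}\subset A_s\subset\{S\ge s\}$.

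\emph{The distribution at a fixed $s<\tau$.} The function $R_s$ is nonnegative, strictly convex and coercive, and
\begin{align*}
R_s(z)=\max_h\Big\{\ell(\xi+h)-\ell(\xi)-{h^2\over2s}+{h(z-\xi)\over s}\Big\}.
\end{align*}
Taking $h=\pm\sqrt s\,r$, we see that
\begin{align*}
\{z\mid R_s(z)\le\ep^2/2\}=\{z\mid\xi-\sqrt s\,M_-(s)\le z\le\xi+\sqrt s\,M_+(s)\}.
\end{align*}
Thus $M_+(s)+M_-(s)>0$ if and only if $\ep^2/2>\min R_s$. On this set, $\ep\mapsto z(s)$ is a bijection onto $\R$ minus the minimizer of $R_s$, with locally Lipschitz inverse $\ep=\pm\sqrt{2R_s(z)}$.

At $z=z(s)$, the maximum above is attained at $h=\iota\sqrt s\,r(s)$. Therefore, for almost all $z$, we have $R_s'(z)=\iota r(s)/\sqrt s$ and $d\ep/dz=r(s)/(\sqrt s\,|\ep|)$. Given $\ep$, the condition on $\omega$ has probability $|\ep|/r(s)$. Hence
\begin{align}
P(A_s,\ z(s)\in dz)=\phi_1(\ep)\,{|\ep|\over r(s)}\,{r(s)\over\sqrt s\,|\ep|}\,dz=p_s(z)\,dz. \label{eq:alive}
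\end{align}
Since $\int p_s\to1$ as $s\to0$, we have $S>0$ almost surely.

\emph{The distribution at $S$.} The path $z(\cdot)$ is locally Lipschitz on $(0,\tau)$, because the minimizers in (\ref{eq:M}) stay locally in a compact subset of $(0,\infty)$. Put $v_s(z)=\{(z-\xi)/s-V_s'(z)\}/2$. Then (\ref{eq:HJ}) gives $\partial_sR_s+v_sR_s'=0$ almost everywhere.

By (\ref{eq:alive}) and Fubini's theorem, almost surely, for almost all $s<S$, the function $R$ is differentiable at $(s,z(s))$ and satisfies this equation there. Since $R_s(z(s))=\ep^2/2$ and $R_s'(z(s))\ne0$, we obtain $dz(s)/ds=v_s(z(s))$. Also, $\partial_sp_s+v_sp_s'=-p_s/(2s)$ and $v_s'=1/(2s)-V_s''/2$, so that
\begin{align*}
\partial_sp_s+(v_sp_s)'=-p_sV_s''/2.
\end{align*}
For smooth $\psi$ with compact support in $(0,\tau)\times\R$, it follows that
\begin{align*}
E[\psi(S,z(S));S<\tau]&=E\Big[\int_0^S{d\over ds}\psi(s,z(s))\,ds\Big]\\
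&=\iint(\partial_s\psi+v_s\partial_z\psi)\,p_s\,dz\,ds={1\over2}\iint\psi\,p_s\,V_s''(dz)\,ds.
\end{align*}

Finally, $\{S=\tau\}=\bigcap_{s<\tau}A_s$. If $\tau=\infty$, this event has probability $\lim_sP_su_s(\xi)/f(\xi)=0$. If $\tau<\infty$, then on this event $M_\pm(\tau)$ are finite and $z(s)\to z(\tau)$. Letting $s\uparrow\tau$ in (\ref{eq:alive}) gives the subdensity $p_\tau$.\qed

\section{Proofs of Theorems \ref{thm:opt}--\ref{thm:gap}}

\pf{ of Theorem \ref{thm:opt}}By truncation and dominated convergence, and by adding a constant when $\Phi(t)=t^2$, we may assume that $g$ takes values in a compact subinterval of $(0,\infty)$.

First, we split the competitor. Let $\tilde\mu_i$ be the image of
\begin{align*}
\Lambda_i=\mu_i(ds_i,dz_i)\,P(dB_i)\,\phi_{s_i(1-B_i)}(\tilde z_i-z_i)\,d\tilde z_i
\end{align*}
under the map to $(s_iB_i,\tilde z_i)$. By the convolution property of normal densities, $\tilde\mu_i$ represents $f_i$. By (\ref{eq:gauss}), for every $\eta$,
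\begin{align*}
U_t^{\tilde\mu_i}(y)=\int_{s>t}\sqrt{1-t/s}\,\phi_{s-t}(y-z)\,\mu_i(ds,dz)\le f_i(\eta)e^{(\eta-y)^2/(2t)}.
\end{align*}
Take the infimum over $\eta$. Dominance and Lemma \ref{lem:compare} then give $\cE_{\bmu^\circ}(g)\ge\cE_{\tilde\bmu}(g)$.

Next, we compare $\tilde\bmu$ with $\bmu$. Consider the distribution of $(\bbe,\bze,\bm B,\tilde{\bm z})$ proportional to
\begin{align*}
p_0(\bbe)\,d\bbe\prod_{i=1}^n\phi_{s_iB_i}(\x_i^\top\bbe-\tilde z_i)\,d\Lambda_i.
\end{align*}
Integrating out $\tilde{\bm z}$ shows that $(\bbe,\bze)$ has distribution (\ref{eq:joint}), and that $\bm B$ is independent of it with independent ${\rm Beta}(1,1/2)$ coordinates. The conditional distribution of $\bbe$ given all the other variables depends only on $(s_iB_i,\tilde z_i)_{i=1}^n$. Hence $\cE_{\tilde\bmu}(g)=E[H(g\mid\bze,\bm B,\tilde{\bm z})]$.

Given $(\bze,\bm B)$, the pair $(\bbe,\tilde{\bm z})$ is jointly normal. The covariance of $\bbe$ is $\bOm^{-1}$, and its covariance given $\tilde{\bm z}$ is $\bOm_B^{-1}$, in the notation of Lemma \ref{lem:beta} with $\bm A_i=\x_i\x_i^\top/s_i$. Fix $\bze$ and regard $g$ as a function of the standard normal vector $\bOm^{1/2}(\bbe-E[\bbe\mid\bze])$. Given $\bm B$, the variable $E[g\mid\bze,\bm B,\tilde{\bm z}]$ is then distributed as $\Gamma_{\bm R}g(\bm Y)$, where
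\begin{align*}
\bm R=\bm I-\bOm^{1/2}\bOm_B^{-1}\bOm^{1/2}.
\end{align*}
We have $\bm O\le\bm R\le\bm I$, and $E[\bm R\mid\bze]\le(1-c_n)\bm I$ by Lemma \ref{lem:beta}. Lemma \ref{lem:gauss} yields
\begin{align*}
E[H(g\mid\bze,\bm B,\tilde{\bm z})\mid\bze]=H(g\mid\bze)-E[H(\Gamma_{\bm R}g)\mid\bze]\ge c_nH(g\mid\bze).
\end{align*}
Taking expectations proves (\ref{eq:opt}).

The claims about $\gap$ and $\alpha$ are immediate. For $\Phi(t)=t^2$, the spectral theorem gives
\begin{align*}
\sigma_\bmu^2(g)+\Var_\pi(g)=2\sup_{k\in L^2(\pi)}\{2\,{\rm Cov}_\pi(g,k)-\cE_\bmu(k)\},
\end{align*}
and the last claim follows by rescaling $k$.\qed

\pf{ of Theorem \ref{thm:lower}}We construct a likelihood that is rough at every scale near a Cantor set. Any representation must then use large precisions near some point of the set, although a representation tailored to that point need not.

\emph{The likelihood.} Let $r_k=10^{-k}$ and
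\begin{align*}
K=\Big\{\sum_{j\ge1}d_jr_j\ \Big|\ d_j\in\{-1,0,1\}\Big\},\qquad K_k=\Big\{\sum_{1\le j<k}d_jr_j\ \Big|\ d_j\in\{-1,0,1\}\Big\}.
\end{align*}
Choose a smooth $\psi\colon\R\to[0,1]$ that equals one for $1.8\le|t|\le2.2$ and vanishes unless $1.5<|t|<2.5$. Put
\begin{align*}
q(\xi)=\sum_{k\ge1}\sum_{c\in K_k}r_k^2\,\psi\Big({\xi-c\over r_k}\Big),\qquad\ell(\xi)={\xi^2\over2}+\delta q(\xi),\qquad\delta={1\over2\max|\psi''|}.
\end{align*}
Distinct points of $K_k$ are at least $10r_k$ apart. The set $K$ and the supports of all terms of level greater than $k$ lie within distance $(10/9+1/4)r_k<1.5r_k$ of $K_k$. Hence the terms have disjoint supports, $q=0$ on $K$, and $\ell$ has the stated curvature bounds. Let $f=e^{-\ell}\le1$.

Write $\Delta_rf(\xi)=f(\xi+2r)-4f(\xi+r)+6f(\xi)-4f(\xi-r)+f(\xi-2r)$. Suppose that $\xi\in K$ has digit $d_k=0$. Then $\xi\pm r_k\in K$, $q(\xi\pm2r_k)=r_k^2$ and $|\xi\pm2r_k|<1/3$. The fourth derivative of $e^{-\xi^2/2}$ is at most $3$, so
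\begin{align}
-\Delta_{r_k}f(\xi)\ge2e^{-1/18}(1-e^{-\delta r_k^2})-3r_k^4\ge\delta r_k^2-3r_k^4. \label{eq:rough}
\end{align}

\emph{Large precisions at some point.} Let $G$ be a Gaussian function with precision $w$ and let $a=wr^2$. For some real $c$,
\begin{align*}
\Delta_rG(\xi)/G(\xi)=e^{-2a}(c^2-2)-4e^{-a/2}c+6\ge6-4e^a-2e^{-2a}.
\end{align*}
The right side is at least $-6a^2$ for $0\le a\le1$. In all cases, $-\Delta_rG(\xi)\le4G(\xi+r)+4G(\xi-r)$. Thus
\begin{align}
-\Delta_rG(\xi)\le6\min(1,w^2r^4)\sum_{j=-1}^1G(\xi+jr). \label{eq:fourth}
\end{align}

Let $E_\xi$ denote expectation under $\bmu$ given $\beta=\xi$, and let $w_i=1/s_i$. Let $\nu$ be the distribution on $K$ with independent uniform digits. Integrate (\ref{eq:fourth}) against $\mu_i$, use (\ref{eq:rough}), and average over the digits other than $d_k$. This gives
\begin{align}
\delta-3r_k^2\le18\int E_\xi[\min(r_k^{-2},w_i^2r_k^2)]\,\nu(d\xi). \label{eq:scale}
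\end{align}
Put $N=n^{1/4}$, $J=\lfloor\log_{100}N\rfloor$ and $T(\xi)=n^{-1}\sum_iE_\xi[\min(w_i,N)]$. Summing two geometric series, we have $\sum_{k=1}^J\min(r_k^{-2},w^2r_k^2)\le3\min(w,N)$. Hence (\ref{eq:scale}) implies $\int T\,d\nu\ge(\delta J-1)/54$, and we fix $\xi_0\in K$ with $T(\xi_0)\ge(\delta J-1)/54$.

\emph{Large precisions nearby.} The function
\begin{align*}
F_i(\xi)=N-E_\xi[\min(w_i,N)]=e^{\ell(\xi)}\int(N-1/s)_+\,\phi_s(\xi-z)\,\mu_i(ds,dz)
\end{align*}
takes values in $[0,N]$, and $F_i(\xi)e^{N\xi^2/2}$ is log-convex or identically zero. Therefore
\begin{align*}
F_i(\xi+t)+F_i(\xi-t)\ge2F_i(\xi)e^{-Nt^2/2}\ge2F_i(\xi)-N^2t^2.
\end{align*}
Equivalently, after averaging over $i$, $T(\xi+t)+T(\xi-t)\le2T(\xi)+N^2t^2$. Since $T\ge0$, we get $T(\xi)\ge\{T(\xi_0)-1\}/2$ whenever $|\xi-\xi_0|\le1/N$. For large $n$, this is at least $c_0\log n\ge1$, where $c_0>0$ depends only on $\delta$.

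\emph{The prior.} Take the prior ${\rm N}(\xi_0+\ell'(\xi_0),1/n)$. The posterior has mode $\xi_0$, and its negative logarithm has curvature at least $n$. Integration by parts gives $E[(\beta-\xi_0)^2]\le1/n$, so $P(|\beta-\xi_0|>1/N)\le n^{-1/2}$.

Given $\beta$, the sum $\sum_i\min(w_i,N)$ has mean $nT(\beta)$ and variance at most $NnT(\beta)$. By Chebyshev's inequality, for large $n$,
\begin{align}
\cE_\bmu(g)=E\Big[{1\over n+\sum_iw_i}\Big]\le{n^{-1/2}+4n^{-3/4}\over n}+{2\over c_0\,n\log n}. \label{eq:slow}
\end{align}

\emph{The competitor.} Let $G(\xi)=f(\xi_0)\exp\{-\ell'(\xi_0)(\xi-\xi_0)-3(\xi-\xi_0)^2/4\}$. The curvature bounds give $e^{-(\xi-\xi_0)^2/2}\le G/f\le1$. By Proposition \ref{prp:exist}, the function $f-(1-1/n)G\ge f/n$ has a representation. Let each $\mu_i'$ be this representation plus the point mass representing $(1-1/n)G$.

All $n$ latent pairs fall on this point with probability at least $(1-1/n)^nE[e^{-n(\beta-\xi_0)^2/2}]\ge e^{-1/2}/4$. In that case, the conditional variance of $\beta$ is $2/(5n)$. Hence $\cE_{\bmu'}(g)\ge e^{-1/2}/(10n)$. Together with (\ref{eq:slow}), this proves the theorem for large $n$. For the remaining $n$, take $\bmu'=\bmu$ and enlarge $C$.\qed

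\pf{ of Theorem \ref{thm:scale}}Multiplying $f$ and each of its components by $e^{\kappa\xi}$ transforms both functions in (\ref{eq:uU}) by the same rule, namely $k_t(y)\mapsto e^{\kappa y-\kappa^2t/2}k_t(y-\kappa t)$. We may therefore assume that $\kappa=0$. Write $U_t$ for $U_t^\mu$, and let $t_0\le\infty$ be the right endpoint of the support of $m$. If $t>t_0$, then $f(\xi)\le f(0)e^{-\xi^2/(2t_0)}$ implies $u_t=0$. So fix $t<t_0$ and $y\ne0$.

We compare $m$ with an exponential function, using the cut criterion of Karlin and Novikoff (1963). Let $m_0(s)=ca\,e^{-a^2s/2}$ and $v(s)=1/(s-t)$. By (\ref{eq:Laplace}), $m_0$ represents $ce^{-a|\xi|}$, and the corresponding function in (\ref{eq:uU}) is $U_t^0(y)=ce^{-a|y|-a^2t/2}$. Differentiating in $y$ shows that $v$ has mean $a/|y|$ under the weight $\phi_{s-t}(y)m_0(s)$ on $(t,\infty)$. We can thus choose $a,c>0$ so that $d=m-m_0$ satisfies
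\begin{align}
\int_t^\infty\phi_{s-t}(y)d(s)\,ds=\int_t^\infty v(s)\phi_{s-t}(y)d(s)\,ds=0. \label{eq:moments}
\end{align}

We claim that $d\le0$ on $(0,t]$ and that $U_t\le U_t^0$ on $\R$. If $d=0$ almost everywhere on $(t,\infty)$, this is clear, since a concave function $\log(m/m_0)$ that vanishes on an interval is nonpositive. Otherwise, the set $\{d>0\}$ is an interval by log-concavity, and (\ref{eq:moments}) forces $d$ to change sign at least twice on $(t,\infty)$. The endpoints of this interval therefore satisfy $t<s_1<s_2<\infty$, which gives the first claim.

For $y'\in\R$, the function $k(v)=e^{-(y'^2-y^2)v/2}$ is convex. Let $k_0$ be the affine function that agrees with it at $v(s_1)$ and $v(s_2)$. Then $\{k(v(s))-k_0(v(s))\}d(s)\le0$ for all $s>t$. By (\ref{eq:moments}),
\begin{align*}
U_t(y')-U_t^0(y')=\int_t^\infty k(v(s))\phi_{s-t}(y)d(s)\,ds\le0,
\end{align*}
which gives the second claim.

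It follows that $f(\xi)=P_tU_t(\xi)+\int_0^t\phi_s(\xi)m(s)\,ds\le ce^{-a|\xi|}$. Taking $\eta=y+at\,{\rm sgn}(y)$ in (\ref{eq:uU}), we conclude that $u_t(y)\le U_t^0(y)=U_t(y)$.\qed

\pf{ of Theorem \ref{thm:gap}}We discard very small variances and then use the familiar combination of a Poincar\'e inequality with an information bound.

Fix $i$ and suppress it. For every $\xi$, there is a Gaussian function with variance $1/L$ that lies under $f$ and equals $f$ at $\xi$. By (\ref{eq:gauss}) and Theorem \ref{thm:rep},
\begin{align}
P(s>t\mid\xi)={P_tu_t(\xi)\over f(\xi)}\ge\sqrt{1-tL}\ge1-tL,\qquad0<t<1/L. \label{eq:tail}
\end{align}
Let $t_1=1/(2nL)$ and let $Q_\xi$ be the distribution of $(s,z)$ given $\xi$ and $s>t_1$. Its density with respect to $\mu^*$ on $\{s>t_1\}$ is $\phi_s(\xi-z)/F(\xi)$, where $F=P_{t_1}u_{t_1}$. As a convolution of log-concave functions, $F$ is log-concave. Since $1/s$ is bounded, we may differentiate under the integral sign. The Fisher information of $Q_\xi$ is therefore
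\begin{align*}
E_{Q_\xi}[1/s]+(\log F)''(\xi)\le E[\min(1/s,2nL)\mid\xi]\le\int_0^{2nL}\min(1,L/w)\,dw\le L(2+\log n),
\end{align*}
where the second inequality follows from (\ref{eq:tail}).

Let $Q$ be the joint distribution under which $\bbe\sim\pi$ and the latent pairs are drawn independently from these truncated distributions. Its Fisher information matrix for $\bbe$ is at most $\gamma\bPsi$, where $\gamma=(2+\log n)\rho$. By (\ref{eq:tail}) and a union bound, the joint distribution (\ref{eq:joint}) is at least $Q/2$.

Let $g$ be bounded, $k(\bze)=E[g\mid\bze]$ and $\bar k(\bbe)=E_Q[k\mid\bbe]$. The Cram\'er--Rao inequality gives $\nabla\bar k^\top\bPsi^{-1}\nabla\bar k\le\gamma\Var_Q(k\mid\bbe)$. Since $\pi$ is a log-concave function times a normal density with precision $\bPsi$, the inequality of Brascamp and Lieb (1976) gives $\Var_\pi(\bar k)\le E_\pi[\nabla\bar k^\top\bPsi^{-1}\nabla\bar k]$. Hence, for $\Phi(t)=t^2$,
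\begin{align*}
2\,\cE_{\bmu^*}(g)&\ge E_Q[(g-k)^2]=E_\pi[(g-\bar k)^2]+E_\pi[\Var_Q(k\mid\bbe)]\\
&\ge\Var_\pi(g-\bar k)+{\Var_\pi(\bar k)\over\gamma}\ge{\Var_\pi(g)\over1+\gamma},
\end{align*}
where the last step is the Cauchy--Schwarz inequality. Bounded functions are dense in $L^2(\pi)$, so the theorem follows.\qed

\end{document}
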